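\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{condition}{Condition}[section]
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}

\title{Semiparametric Expectile Regression with a Vanishing Error Scale:\\
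Minimax Rates Depend on the Smoothness and the Number of Additive Components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhao, Yan and Zhang (2019) test penalized partially linear additive expectile regression on a
model whose error scale is proportional to a covariate that ranges down to zero. The Fisher
information for the linear coefficients is then infinite, and we ask how accurately they can be
estimated. We find the minimax rate, up to constants, when the scale vanishes like $u^\theta$ in
an observed covariate $u$. The result covers every order $\theta>1/2$, smoothness $r\ge1$ and
fixed number $d$ of additive components, and allows high-dimensional sparse coefficients and
errors with only two moments. For a fixed number of coefficients and $d\ge2$ the rate is
$n^{-\theta(r+1/2)/(\theta+r)}$. It is faster than $n^{-1/2}$, but polynomially slower than if
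the additive part were known, for every $r$. For $d=1$ the rate is the same when $\theta<2$,
gains a factor $\sqrt{\log n}$ at $\theta=2$, and is polynomially faster when $\theta>2$. Thus a
second additive component can change the rate for the linear part. Outside this last regime the
rate is attained by penalized expectile regression on the least noisy observations, and in high
dimension this requires no knowledge of $\theta$ or $r$. In the last regime it is attained by
comparing nearly tied observations.
\end{abstract}

\section{Introduction}

Methods for high-dimensional heterogeneous data are often tested on a model of Wang, Wu and Li
(2012), in which the error is multiplied by a covariate that is uniform on an interval starting
at zero. Sherwood and Wang (2016) gave a partially linear additive version of it. Zhao, Yan and
Zhang (2019) used that version to study penalized expectile regression, which is based on the
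loss of Newey and Powell (1987),
\[
\phi_\alpha(t)=|\alpha-\I(t<0)|\,t^2,\qquad 0<\alpha<1 .
\]
They allow heavy-tailed errors. Their benchmark is the oracle estimator, which knows the $q$
active covariates and has rate $\sqrt{q/n}$.

In this model heterogeneity is also a source of information. The efficiency bound for a
partially linear model weights each observation by its inverse variance (Chamberlain, 1992), and
here the inverse variance has infinite mean. The bound therefore says nothing, and the oracle
rate need not be optimal. What is the optimal rate, and does the additive part affect it?

Regular theory suggests that it does not. With constant variance, the minimax rate for the sparse
linear part is that of a linear model (Yu, Levine and Cheng, 2019). Moreover, an additive function
with any fixed number of components is estimable at the one-dimensional rate (Stone, 1985).

The closest work on vanishing scales has no nonparametric part. Baby, Das, Nagaraj and Netrapalli
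(2023) consider a $p$-dimensional Gaussian linear model whose scale is the absolute value of an
unknown linear form. They obtain the minimax error $n^{-1/2}+p/n$ up to logarithms, the first term
coming from the direction of that form. Sarantsev (2026) obtains fast rates for a weighted mean
when observed variances accumulate at zero. Unlike Baby et al., we take the covariate that drives
the scale as given. Our subject is the cost of the nonparametric part, which to our knowledge has
not been studied in this setting.

In this article we show that both conclusions of the regular theory fail. Let the scale be
$u^\theta$, and let there be $d$ additive components of smoothness $r$. For a fixed number of
linear covariates, the minimax rate is
\begin{equation}\label{eq:fixed}
\begin{cases}
n^{-\frac{\theta}{\theta+r}(r+\frac12)}, & d\ge2,\ \theta>1/2,\quad\text{or}\quad d=1,\ 1/2<\theta<2,\\[2pt]
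n^{-\frac{\theta}{\theta+r}(r+\frac12)}(\log n)^{-1/2}, & d=1,\ \theta=2,\\[2pt]
n^{-\frac{\theta}{\theta+r}(r+\frac{\theta}{\theta+2})}, & d=1,\ \theta>2 .
\end{cases}
\end{equation}
We also obtain the exact dependence on the dimension and the sparsity. In the simulation model of
Zhao et al., a version of our estimator has error $O_p(n^{-9/10}\sqrt{\log p})$ without knowing
the active set.

Several ingredients come from elsewhere. The first estimator uses the square-root device of
Belloni, Chernozhukov and Wang (2011), with a penalty level as in Bellec, Lecu\'e and Tsybakov
(2018). The second is a difference-based estimator in the sense of Yatchew (1997) and Wang, Brown
and Cai (2011). Robins et al.\ (2008) and Shen et al.\ (2020) used unusually close design points
to estimate functionals under low smoothness. For $d\ge2$ our lower bound uses the fact that sums
of two univariate functions interpolate on sets without cycles (see Dyn, Light and Cheney, 1989).
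Czech, Havas and Majewski (1992) used that fact on a sparse random graph for hashing.

Section 2 describes the model and the two estimators. Section 3 states the upper and lower
bounds. Section 4 returns to the simulation model. All proofs are in the Appendix.

\section{Methodology}

\subsection{Partially linear additive model with a vanishing scale}

We observe $n$ independent copies of $(Y,\x,u,\z)\in\R\times\R^p\times[0,1]\times[0,1]^d$ with
\begin{equation}\label{eq:model}
Y=\x'\beta^*+\beta_0u+g_0(\z)+\epsilon .
\end{equation}
The error is conditionally independent of $\x$ given $(u,\z)$, and its size is at most of order
$u^\theta$. The leading example is $\epsilon=u^\theta\eta$ with $\eta$ independent of the
covariates. Writing $m_\alpha$ for the $\alpha$-expectile, we have
\[
m_\alpha(Y\mid\x,u,\z)=\x'\beta^*+\beta_0u+g_0(\z)+m_\alpha(\epsilon\mid u,\z).
\]
So $\beta^*$ is the coefficient of $\x$ at every level, and the centering of $\epsilon$ is
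immaterial. The coefficient $\beta_0\in\R$ and the function $g_0$ are nuisance parameters.

\begin{definition}
For $r\ge1$, let $\cG_r(M)$ consist of the sums $\sum_{a=1}^d g_a(z_a)$ in which the derivative of
$g_a$ of order $\lceil r\rceil-1$ is H\"older with exponent $r-\lceil r\rceil+1$ and constant $M$.
\end{definition}

Fix an integer $l\ge r$. Additive splines of order $l$ on $J$ equal cells per coordinate
approximate any member of $\cG_r(M)$ uniformly within $CJ^{-r}$ (de Boor, 2001, Chapter XII).
We assume that $\beta^*$ has at most $q$ nonzero entries, where $1\le q\le p$, and put
\[
s=q\log(ep/q),\qquad k=\lceil n^{\theta/(\theta+r)}\rceil,\qquad
\sigma_n=(k/n)^\theta\asymp k^{-r},\qquad \omega_i=u_i^\theta/\sigma_n .
\]
The $m$ smallest values of $u$ carry noise of order $(m/n)^\theta$, while a spline fitted to $m$
points has approximation error of order $m^{-r}$. The two balance at $m=k$. We call observation
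$i$ \emph{quiet} if $\omega_i\le1$, that is, if $u_i\le k/n$.

\subsection{Algorithm}

The first estimator fits penalized expectile regression to the observations with the smallest
$u$. The number of knots is proportional to the size of this subsample, and the size is chosen
from the data. Throughout, $K$ is a large tuning constant.

\begin{algo}\label{alg:1}
Choose $\alpha\in(0,1)$, a number $\bar s$, and a set $\cM$ of integers in $[K^3\bar s,n]$, such
that $\bar s\ge s+\log|\cM|$.
\begin{enumerate}
\item For $m\in\cM$, let $I_m$ index the $m$ smallest $u_i$. Let $\mathcal N_m$ be spanned by the
function $u$ and the additive splines of order $l$ on $\lfloor m/(4d)\rfloor$ equal cells. Put
\[
L_m(\beta)=\min_{f\in\mathcal N_m}\frac1m\sum_{i\in I_m}\phi_\alpha\{Y_i-\x_i'\beta-f(u_i,\z_i)\}.
\]
\item Let $\hat\beta_m$ minimize $\sqrt{L_m(\beta)}+\mu_m\|\beta\|_1/\sqrt q$, where
$\mu_m=K\sqrt{\bar s/m}$.
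\item Return $\hat\beta=\hat\beta_{\hat m}$, where $\hat m$ minimizes $L_m(\hat\beta_m)/m$ over
$\cM$.
\end{enumerate}
\end{algo}

Step 2 is a convex problem. Indeed, the square root of a nonnegative convex function that is
positively homogeneous of degree two is convex, and partial minimization preserves convexity.

The second estimator is for $d=1$. It compares two quiet observations with nearly the same $z$,
and uses a few others to correct for the slope of $g_0$ between them. Write $\Y$, $\bu$ and $X$
for the stacked data.

\begin{algo}\label{alg:2}
Choose $y\in(0,1]$. Divide $[0,1]$ into $k$ equal cells, and each cell into $2l$ equal parts.
Discard a cell unless its first part contains at least two quiet observations and each
even-numbered part contains at least one.
\begin{enumerate}
\item In each remaining cell, choose quiet observations $i\ne j$ in the first part to minimize
\[
T=k|z_i-z_j|+\omega_i+\omega_j .
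\]
From each even-numbered part take the quiet observation of smallest index. Let $P$ be the
polynomial of degree less than $l$ that interpolates these $l$ responses. Define the contrast
$\bc\in\R^n$ by $\bc'\Y=Y_i-Y_j-P(z_i)+P(z_j)$.
\item Assign $\bc$ to class $t$, the smallest integer $t\ge0$ with $T\le2^ty$. Let $Q_t$ be the
orthogonal projection onto the intersection of $\bu^\perp$ with the span of class $t$. Put
\[
N=\sum_t4^{-t}\operatorname{rank}Q_t,\qquad A=N^{-1}\sum_t4^{-t}Q_t .
\]
\item Return a minimizer $\tilde\beta$ of
$(\Y-X\beta)'A(\Y-X\beta)+Ky\sigma_n\|\beta\|_1/\sqrt q$, or $0$ if $N=0$.
\end{enumerate}
\end{algo}

\section{Asymptotic theory}

\subsection{Upper bounds}

We use the following conditions, in which $M\ge1$, $\theta>1/2$, $r\ge1$ and $d\ge1$ are fixed.

\begin{condition}\label{C1}
Given $(u,\z)$, the error is independent of $\x$, and $\E(\epsilon^2\mid u,\z)\le Mu^{2\theta}$.
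\end{condition}

\begin{condition}\label{C2}
The density of $(u,\z)$ on $[0,1]^{d+1}$ lies between $1/M$ and $M$. Moreover
$\x=\gamma u+h(\z)+\delta$ for some $\gamma\in\R^p$ and some function $h$, where for every unit
vector $v$,
\[
\E(v'\delta\mid u,\z)=0,\qquad \E\{(v'\delta)^2\mid u,\z\}\ge1/M,\qquad
\E\{e^{(v'\delta)^2/M}\mid u,\z\}\le2 .
\]
\end{condition}

\begin{condition}\label{C3}
$g_0\in\cG_r(M)$, and $v'h\in\cG_r(M)$ for every $q$-sparse unit vector $v$.
\end{condition}

\begin{condition}\label{C4}
$\beta^*$ is $q$-sparse and $s=o(n)$.
\end{condition}

Condition \ref{C1} asks for two moments, and for no density or symmetry. Conditions \ref{C2} and
\ref{C3} split the linear covariates into a smooth part and a nondegenerate remainder, as is
usual in partially linear models. Condition \ref{C4} permits $p$ to be much larger than $n$.

To state the rate, let $\Psi(y)=y^{1/\theta}$ for $y\ge1$, and for $0<y\le1$ let
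\[
\Psi(y)=\begin{cases}
y^2,& d\ge2\ \text{ or }\ \theta<2,\\
y^2\log(e/y),& d=1,\ \theta=2,\\
y^{1+2/\theta},& d=1,\ \theta>2 .
\end{cases}
\]
This function is continuous and increasing. Define
\begin{equation}\label{eq:rate}
\rho_n=\sigma_n\Psi^{-1}(s/k),\qquad
\bar\rho_n=\Big(\frac{k+s}{n}\Big)^{\theta}\sqrt{\frac{s}{k+s}} .
\end{equation}
We have $\rho_n\asymp\bar\rho_n$ if $d\ge2$, if $\theta<2$, or if $s/k$ is bounded away from zero.
For fixed $p$, the rate $\rho_n$ is (\ref{eq:fixed}). Below, $c$ and $C$ are positive constants
depending only on $M,\theta,r,d,l$ and $\alpha$.

\begin{theorem}\label{thm:1}
Under Conditions \ref{C1}--\ref{C4}, if $K$ is large enough, then with probability at least
$1-4e^{-Ks}$ Algorithm \ref{alg:1} satisfies
\begin{equation}\label{eq:oracle}
\|\hat\beta-\beta^*\|\le CK\min_{m\in\cM}\sqrt{\frac{\bar s}{m}}
\bigg\{\Big(\frac1m\sum_{i\in I_m}\epsilon_i^2\Big)^{1/2}+m^{-r}\bigg\}.
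\end{equation}
For fixed $K$, the right side is $O_p(\bar\rho_n)$, uniformly over the model, in either of these
cases:
\begin{enumerate}
\item[(a)] $\bar s=s$ and $\cM=\{\lceil K^3(k+s)\rceil\}$;
\item[(b)] $p\ge\log n$, $\bar s=s+\log\log_2(2n)$, and $\cM$ consists of the powers of two in
$[K^3\bar s,n]$.
\end{enumerate}
\end{theorem}

In case (b) the estimator uses neither $\theta$ nor $r\in[1,l]$. The proof of (\ref{eq:oracle})
does not use the moment bound in Condition \ref{C1}. That inequality therefore also applies to
scales that become small without vanishing.

\begin{theorem}\label{thm:2}
Assume Conditions \ref{C1}--\ref{C4} with $d=1$ and $\theta\ge2$. Let $K$ be large enough, suppose
that $K^2s\le k$, and take $y=\Psi^{-1}(K^2s/k)$. For large $n$, with probability at least
$1-C/K$, Algorithm \ref{alg:2} satisfies $\|\tilde\beta-\beta^*\|\le C_K\rho_n$, where $C_K$ also
depends on $K$.
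\end{theorem}

If $K^2s>k$, Theorem \ref{thm:1} already gives the rate $\rho_n$. In every case, then, one of the
two estimators has error at most a constant times $\rho_n$, with any prescribed probability less
than one.

\subsection{Lower bound and variable selection}

\begin{theorem}\label{thm:3}
Fix any law of $(\x,u,\z)$ allowed by Conditions \ref{C2} and \ref{C3}, and let $s=o(n)$. Let
$\epsilon=u^\theta\eta$, with $\eta\sim N(0,1)$ independent of the covariates. For large $n$,
\[
\inf_{\check\beta}\ \sup_{\beta^*,\beta_0,g_0}\
\P\big(\|\check\beta-\beta^*\|\ge c\rho_n\big)\ge\frac18 .
\]
The infimum is over all estimators. The supremum is over $q$-sparse $\beta^*$, $\beta_0\in\R$ and
$g_0\in\cG_r(M)$.
\end{theorem}

Hence $\rho_n$ is the minimax rate. The lower bound holds even when $\x$, $u$ and $\z$ are
independent with known laws. Recentering $\eta$ at an expectile shifts $Y$ by a known amount and
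changes nothing.

If $g_0$ were known, the same proofs would give the rate $(s/n)^\theta$: the term $m^{-r}$ drops
out of (\ref{eq:oracle}), and only the first case of Lemma \ref{lem:J} is needed. For $\theta=1$
this is the sparse counterpart of the term $p/n$ of Baby et al.\ (2023). By (\ref{eq:rate}), an
unknown $g_0$ leaves the rate unchanged exactly when $s\gtrsim k$.

The role of $d$ has a simple informal explanation. When $d=1$, about $ky^{1+2/\theta}$ pairs of
observations have both noise levels below $y\sigma_n$ and lie within $y/k$ of each other. Their
total information is of order $k\sigma_n^{-2}y^{2/\theta-1}$, which grows as $y\downarrow0$
exactly when $\theta>2$. When $d\ge2$, a near tie in one coordinate leaves the other components
uncancelled. Cancelling two components requires a cycle of near ties, and such cycles are rare.

\begin{corollary}\label{cor:1}
Let $q$ be bounded and $p\ge2$. Under Conditions \ref{C1}--\ref{C4}, for each $\varepsilon>0$
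there is a $C_\varepsilon$ such that, for large $n$, the support of $\beta^*$ can be recovered
with probability $1-\varepsilon$ if its nonzero entries exceed $C_\varepsilon\rho_n$ in absolute
value. In the setting of Theorem \ref{thm:3}, if they are only assumed to be at least $c\rho_n$ in
absolute value, every procedure has worst-case failure probability at least $1/8$.
\end{corollary}

When $p$ is polynomial in $n$, this threshold is polynomially smaller than $n^{-1/2}$. The
beta-min condition of Zhao et al.\ (2019) requires signals polynomially larger than $n^{-1/2}$.

\section{The simulation model revisited}

Zhao et al.\ (2019, Section 4) start from a Gaussian vector $\tilde\x$ with covariances
$0.5^{|i-j|}$. They set $x_1=\sqrt{12}\,\Phi(\tilde x_1)$, $z_1=\Phi(\tilde x_{25})$ and
$z_2=\Phi(\tilde x_{26})$, and use the other coordinates as $x_2,\dots,x_p$. The response is
\[
Y=x_6+x_{12}+x_{15}+x_{20}+\sin(2\pi z_1)+z_2^3+0.7x_1\eta ,
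\]
where $\eta$ is normal or $t_5$. This is (\ref{eq:model}) with $u=x_1/\sqrt{12}$,
$\x=(x_2,\dots,x_p)'$, $\theta=1$, $d=2$ and $q=4$.

The Gaussian copula does not satisfy Conditions \ref{C2} and \ref{C3}. However, $\E(\x\mid u,\z)$
is linear in $\Phi^{-1}(u)$, $\Phi^{-1}(z_1)$ and $\Phi^{-1}(z_2)$, so the upper bound needs only
a small change.

\begin{corollary}\label{cor:2}
In this model let $\log n\le p\le\exp(n^{1/5})$. Run Algorithm \ref{alg:1} as in Theorem
\ref{thm:1}(b), at any fixed level $\alpha$, with cubic splines and with these three functions
added to $\mathcal N_m$. Then $\|\hat\beta-\beta^*\|=O_p(n^{-9/10}\sqrt{\log p})$.
\end{corollary}

The oracle benchmark for this model has rate $n^{-1/2}$. The comparison is asymptotic, and we
report no numerical experiments. It also presumes that $x_1$ is known to drive the scale. Any
consistent procedure for identifying that covariate can be run on a separate half of the sample
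without changing the rate.

\section{Appendix}

\subsection{Notation}

The constants $c,C$ may change from line to line and do not depend on $K$. We write $\|\cdot\|$
for the Euclidean or spectral norm, and $I(\cdot\,;\cdot)$ for mutual information. Let $\cS$ be
the set of $q$-sparse unit vectors, and put $|v|_*=\|v\|+\|v\|_1/\sqrt q$. By Plan and Vershynin
(2013, Lemma 3.1), the set $\{\|v\|\le1,\ \|v\|_1\le\sqrt q\}$ lies in $2\operatorname{conv}\cS$.
Hence
\begin{equation}\label{eq:hull}
\{v:|v|_*\le1\}\subset2\operatorname{conv}\cS .
\end{equation}
Since $\beta^*$ is $q$-sparse,
\begin{equation}\label{eq:pen}
(\|\beta^*\|_1-\|\beta^*+v\|_1)/\sqrt q\le2\|v\|-\|v\|_1/\sqrt q=3\|v\|-|v|_* .
\end{equation}
Stack Condition \ref{C2} as $X=\bu\gamma'+H+\Delta$. Let $\cF$ be generated by all
$(u_i,\z_i,\epsilon_i)$. Given $\cF$, the rows of $\Delta$ are independent and satisfy the bounds
in Condition \ref{C2}.

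\subsection{Lemmas and proofs for the upper bounds}

\begin{lemma}[Properties of the design]\label{lem:design}
There is a constant $c_0>0$ with the following property. Let $x\ge s$. Let the vector $\Gamma$ and
the positive semidefinite matrix $A$ be $\cF$-measurable, with
\[
\Gamma'\bu=0,\quad A\bu=0,\quad\operatorname{tr}A=1,\quad\|A\|\le c_0/x,\quad
\sup_{v\in\cS}v'H'AHv\le c_0 .
\]
Then, with probability at least $1-4e^{-x}$ given $\cF$,
\begin{align}
v'X'AXv&\ge c\|v\|^2\quad\text{whenever }|v|_*\le6\|v\|,\label{eq:RE}\\
|\Gamma'Xv|&\le\Big(C\sqrt x\,\|\Gamma\|+2\sup_{w\in\cS}|\Gamma'Hw|\Big)|v|_*
\quad\text{for all }v.\label{eq:score}
\end{align}
\end{lemma}

\begin{proof}
Work given $\cF$, and put $D=\Delta'A\Delta-\E\Delta'A\Delta$. For a unit vector $v$, the entries
of $\Delta v$ are independent, centered and sub-Gaussian. The Hanson--Wright inequality (Rudelson
and Vershynin, 2013, Theorem 1.1) gives
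\[
\P(|v'Dv|>t)\le2\exp\{-c\min(t^2/\|A\|_F^2,\ t/\|A\|)\}\le2\exp(-ct^2x/c_0),\qquad 0<t\le1,
\]
because $\|A\|_F^2\le\|A\|$. Take a $1/4$-net of the unit sphere on every support of size
$\min(2q,p)$. These nets have at most $e^{Cs}$ points in total. For fixed $t$ and small $c_0$, a
union bound shows that, with probability at least $1-2e^{-x}$, every principal submatrix of $D$ of
that size has norm at most $2t$.

On this event $|v'Dw|\le2t$ for $v,w\in\cS$, so (\ref{eq:hull}) gives $|v'Dv|\le8t|v|_*^2$ for all
$v$. We also have $\E v'\Delta'A\Delta v\ge\|v\|^2/M$ and
$\|A^{1/2}Hv\|\le2\sqrt{c_0}\,|v|_*$. Choosing $t$ and then $c_0$ small proves (\ref{eq:RE}).

For a unit vector $v$, the variable $\Gamma'\Delta v$ is sub-Gaussian with scale $C\|\Gamma\|$.
The same nets give $\sup_{v\in\cS}|\Gamma'\Delta v|\le C\sqrt x\,\|\Gamma\|$ with probability at
least $1-2e^{-x}$. Now (\ref{eq:hull}) proves (\ref{eq:score}).
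\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:1}]
Fix $m\in\cM$ and restrict all vectors to $I_m$. Let $Q$ project onto the orthogonal complement of
$\mathcal N_m$ in $\R^m$. For large $K$ its rank is at least $m/2$. Let $R$ be the residual vector
attaining $L_m(\beta^*)$, and put
\[
\tau_m^2=L_m(\beta^*),\qquad\Gamma=\phi_\alpha'(R)/m,\qquad A=Q/\operatorname{rank}Q .
\]
All three are $\cF$-measurable. The first-order condition gives $Q\Gamma=\Gamma$, and
$\|\Gamma\|\le C\tau_m/\sqrt m$. Spline approximation gives
\begin{equation}\label{eq:tau}
\tau_m\le C\bigg\{\Big(\frac1m\sum_{i\in I_m}\epsilon_i^2\Big)^{1/2}+m^{-r}\bigg\},\qquad
\sup_{v\in\cS}\|QHv\|\le Cm^{1/2-r}.
\end{equation}
The loss satisfies
$\phi_\alpha(a-b)\ge\phi_\alpha(a)-\phi_\alpha'(a)b+\min(\alpha,1-\alpha)b^2$. Apply this with
$a=R_i$ and $b=(Xv+f)_i$, sum over $i$, and minimize over $f\in\mathcal N_m$. We obtain
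\begin{equation}\label{eq:curv}
L_m(\beta^*+v)\ge\tau_m^2-\Gamma'Xv+c\,v'X'AXv .
\end{equation}

For large $K$, Lemma \ref{lem:design} applies with $x=K\bar s$. Thus, outside an event of
probability $4|\cM|e^{-K\bar s}\le4e^{-Ks}$, we have for every $m\in\cM$ both (\ref{eq:RE}) and
\[
|\Gamma'Xv|\le C\big(\sqrt{K\bar s/m}+m^{-r}\big)\tau_m|v|_*\le\mu_m\tau_m|v|_* .
\]

Now take $v=\hat\beta_m-\beta^*$ and $\hat\tau_m^2=L_m(\hat\beta_m)$. If $\tau_m>0$, then by
(\ref{eq:curv}) the derivative of the convex function $\sqrt{L_m}$ at $\beta^*$ in direction $v$
is at least $-\Gamma'Xv/(2\tau_m)$. Together with optimality and (\ref{eq:pen}), this gives
\[
-\mu_m|v|_*/2\le\hat\tau_m-\tau_m\le\mu_m(3\|v\|-|v|_*).
\]
The left inequality is trivial if $\tau_m=0$. Hence $|v|_*\le6\|v\|$ and
$|\hat\tau_m-\tau_m|\le3\mu_m\|v\|$. By (\ref{eq:RE}) and (\ref{eq:curv}),
\[
c\|v\|^2\le\hat\tau_m^2-\tau_m^2+\Gamma'Xv\le12\mu_m\tau_m\|v\|+9\mu_m^2\|v\|^2 .
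\]
Since $\mu_m^2\le1/K$, for large $K$ we get $\|v\|\le C\mu_m\tau_m$, and then
$|\hat\tau_m-\tau_m|\le\tau_m/2$. The size $\hat m$ minimizes $\mu_m\hat\tau_m$, so
$\mu_{\hat m}\tau_{\hat m}\le3\min_m\mu_m\tau_m$. With (\ref{eq:tau}) this proves
(\ref{eq:oracle}).

In both cases (a) and (b) we have $\bar s\asymp s$, since $s\ge\log(ep)$, and $\cM$ contains some
$m\asymp k+s$. The $m$th smallest $u_i$ has mean at most $Mm/n$. Condition \ref{C1} and Markov's
inequality then give $m^{-1}\sum_{I_m}\epsilon_i^2=O_p\{(m/n)^{2\theta}\}$. Finally,
$m^{-r}\lesssim(m/n)^\theta$.
\end{proof}

\begin{lemma}[Supply of close pairs]\label{lem:pairs}
Let $d=1$ and $\theta\ge2$. Let $n_t$ be the size of class $t$ in Algorithm \ref{alg:2}, and put
$N_0=\sum_t4^{-t}n_t$. For large $n$,
\[
\P\{N_0\ge ck\Psi(y)\}\ge1-C/\{k\Psi(y)\}.
\]
\end{lemma}

\begin{proof}
Fix a cell, and set $T=\infty$ if it is discarded. Let $0<x\le1$, and split the sample into $l+2$
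groups of nearly equal size. With probability at least $cx^{1/\theta}$, the first group has an
observation $i$ in the first part of the cell with $\omega_i\le x/3$. Given such an $i$, with
probability at least $cx^{1+1/\theta}$ the second group has an observation $j$ in that part with
$\omega_j\le x/3$ and $k|z_i-z_j|\le x/3$. Each other group puts a quiet observation in a
prescribed even-numbered part with probability at least $c$.

Thus $\P(T\le x)\ge cx^{1+2/\theta}$, and by monotonicity this extends to $x\le2$. The cell
contributes at least $\frac14\min(1,y^2/T^2)$ to $N_0$, and
\[
\E\min(1,y^2/T^2)=\int_y^\infty\frac{2y^2}{x^3}\P(T\le x)\,dx
\ge cy^2\int_y^2x^{2/\theta-2}\,dx\ge c\Psi(y).
\]
So $\E N_0\ge ck\Psi(y)$.

Deleting an observation changes $N_0$ only if it is one of the $l+2$ observations chosen in its
cell. The change is at most that cell's contribution, which is at most one. The Efron--Stein
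inequality gives $\operatorname{Var}N_0\le(l+2)\E N_0$, and Chebyshev's inequality completes the
proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:2}]
Consider one contrast $\bc$, and put $D=k|z_i-z_j|$. Its interpolation nodes are at least
$1/(2lk)$ apart, so their Lagrange polynomials are $Ck$-Lipschitz on the cell. Hence $\bc$ has
entries $1$ and $-1$, and $l$ further entries of size at most $CD$. It annihilates polynomials of
degree less than $l$.

For $f\in\cG_r(M)$, the Taylor remainder on the cell is bounded by $Ck^{-r}$ and is
$Ck^{1-r}$-Lipschitz. Therefore $|\bc'f|\le CD\sigma_n$. Let $\mathcal E$ be the vector with
entries $g_0(z_i)+\epsilon_i$. By Minkowski's inequality,
\[
\E\{(\bc'\mathcal E)^2\mid\bu,z_1,\dots,z_n\}\le CT^2\sigma_n^2,\qquad
\sup_{v\in\cS}|\bc'Hv|\le CT\sigma_n .
\]

Condition on all $(u_i,z_i)$, on the event of Lemma \ref{lem:pairs}. Since
$\operatorname{rank}Q_t\ge n_t-1$, we have $N\ge N_0-4/3\ge N_0/2\ge cK^2s$. The contrasts have
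disjoint supports and norms at least one. Hence the $Q_t$ are mutually orthogonal,
$\|A\|\le1/N$, and
\[
\E\|Q_t\mathcal E\|^2+\sup_{v\in\cS}\|Q_tHv\|^2\le Cn_t4^ty^2\sigma_n^2 .
\]
Put $\Gamma=2A\mathcal E$. Using $\sum_tn_t\le k$, $k\sigma_n\le C$ and $y\le1\le N$, we obtain
\[
\E\|\Gamma\|^2\le\frac{Cy^2\sigma_n^2}{N},\qquad
\sup_{v\in\cS}v'H'AHv+\E\sup_{v\in\cS}|\Gamma'Hv|\le\frac{Cky^2\sigma_n^2}{N}\le Cy\sigma_n .
\]

For large $K$ and $n$, Lemma \ref{lem:design} applies with $x=Ks$. By Markov's inequality, the
factor in parentheses in (\ref{eq:score}) is at most $Ky\sigma_n/2$, except with probability
$C/K$. For $v=\tilde\beta-\beta^*$, optimality and (\ref{eq:pen}) then give
\[
v'X'AXv\le\Gamma'Xv+Ky\sigma_n(3\|v\|-|v|_*)\le Ky\sigma_n(3\|v\|-|v|_*/2).
\]
So $|v|_*\le6\|v\|$, and (\ref{eq:RE}) yields $\|v\|\le CKy\sigma_n$.

The derivative of $\log\Psi$ with respect to $\log y$ is at least $\min(1,1/\theta)$. Thus
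\begin{equation}\label{eq:scale}
\Psi(ay)\le a^{\min(1,1/\theta)}\Psi(y)\qquad(0<a\le1,\ y>0).
\end{equation}
For our choice of $y$ this implies $y\sigma_n\le C_K\rho_n$.
\end{proof}

\subsection{Lemmas and proofs for the lower bound}

We hide the linear signal in a random additive function. Its coefficients must be bounded, so that
it stays in $\cG_r(M)$. We give them the density $\pi(t)=\frac32(1-|t|)_+^2$. Translates of $\pi$
have infinite Kullback--Leibler divergence from each other, but the following bound holds.

\begin{lemma}\label{lem:one}
If $\xi$ has density $\pi$, and $W$ is independent of $\xi$ with $\E W^4\le b^4$, then
$I(W;W+\xi)\le Cb^2$.
\end{lemma}

\begin{proof}
For $b\ge1/2$, bound the entropy of $W+\xi$ by that of a normal law with variance $1+b^2$.

For $0<b<1/2$, let $\pi_0$ be the standard Cauchy density and put
$\bar\pi=(1-b^2)\pi+b^2\pi_0$. Write $\pi_w=\pi(\cdot-w)$. The information is at most the mean
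Kullback--Leibler divergence of $\pi_W$ from $\bar\pi$, and hence at most
\[
\E\int\frac{(\pi_W-\bar\pi)^2}{\bar\pi}
\le2\E\int\frac{(\pi_W-\pi)^2}{\bar\pi}+2b^4\int\frac{(\pi-\pi_0)^2}{\bar\pi}.
\]
The last term is at most $Cb^2$. Since $\sqrt\pi$ is bounded and Lipschitz,
$(\pi_w-\pi)^2\le C\{w^2\pi+\min(w^4,1)\}$. The left side vanishes outside a set of length at most
four, on which $\pi_0\ge c/(1+w^2)$. So the first integral is at most $C(W^2+W^4/b^2)$, whose mean
is at most $Cb^2$.
\end{proof}

\begin{lemma}[Information bound]\label{lem:channel}
Let $S\in\R^n$ satisfy $\E(a'S)^4\le y^4\|a\|^4$ for all $a$. Let $B$ be a fixed matrix and let
$\Omega=\operatorname{diag}(\omega_i)$ be positive. Let $\xi$ and $\eta$ have independent entries,
with density $\pi$ and standard normal density respectively, and let $S,\xi,\eta$ be independent.
Put
\begin{equation}\label{eq:J}
J_i=\min_w\bigg[\|w\|^2+\sum_{j=1}^n\frac{\{\I(j=i)-(Bw)_j\}^2}{\omega_j^2}\bigg].
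\end{equation}
Then $I(S;S+B\xi+\Omega\eta)\le C\sum_i\log(1+y^2J_i)$.
\end{lemma}

\begin{proof}
Write the $i$th coordinate vector as $Bw^{(i)}+\Omega v^{(i)}$, with
$\|w^{(i)}\|^2+\|v^{(i)}\|^2=J_i$. If $y^2J_i\le1$, put $R_i=S_i$. Otherwise let
$R_i\sim N(0,1/J_i)$ be independent of everything else. Set $W=\sum_iR_iw^{(i)}$ and
$U=\sum_iR_iv^{(i)}$. Then
\[
S+B\xi+\Omega\eta=(S-R)+B(\xi+W)+\Omega(\eta+U).
\]
By data processing, the chain rule and the independence of the noise entries, the information is
at most
\[
I(S;S-R)+\sum_\nu I(W_\nu;W_\nu+\xi_\nu)+\sum_jI(U_j;U_j+\eta_j).
\]
The Gaussian channel bound shows that the first term is at most $\frac12\sum_i\log(1+y^2J_i)$, and
that the last sum is at most $\frac12\E\|U\|^2$. For every $a$,
\[
\{\E(a'R)^4\}^{1/2}\le C\sum_ia_i^2\min(y^2,1/J_i).
\]
By Lemma \ref{lem:one}, the two sums together are therefore at most $C\sum_i\min(y^2J_i,1)$. This
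is at most $C\sum_i\log(1+y^2J_i)$.
\end{proof}

We now choose $B$. Let $\varphi:\R\to[0,1]$ be smooth and supported in $[-1,1]$, with
$\sum_{\nu\in\mathbb Z}\varphi(\cdot-\nu)=1$. Let $\kappa$ be an integer depending only on $M$, to
be fixed in the next proof, and put $\zeta_a=\kappa kz_a$. The columns of $B$ are the values at
$\z_1,\dots,\z_n$ of the functions
\begin{equation}\label{eq:dict}
4^{-t}(\zeta_a-\nu)^t\varphi(\zeta_a-\nu),\qquad
1\le a\le\min(d,2),\quad0\le\nu\le\kappa k,\quad0\le t\le n .
\end{equation}
Each fixed derivative of $4^{-t}x^t\varphi(x)$ has sup norms summable in $t$, and at most two values
of $\nu$ contribute at any point. So every combination of (\ref{eq:dict}) with coefficients in
$[-1,1]$ belongs to $\cG_r(Ck^r)$.

\begin{lemma}[Cost of isolating one observation]\label{lem:J}
For this $B$, for large $n$ and each $y>0$, with probability at least $1/2$,
\[
\sum_i\log(1+y^2J_i)\le Ck\Psi(y).
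\]
\end{lemma}

\begin{proof}
Taking $w=0$ shows that $J_i\le\omega_i^{-2}$. The variable $\omega_i^{1/\theta}=nu_i/k$ has
density at most $Mk/n$. Since $2\theta>1$,
\begin{equation}\label{eq:noisy}
\E\sum_i\min(1,\omega_i^{-2})\le Ck .
\end{equation}

\emph{Case 1: $y\ge1$.} For any $y>0$, the mean of the sum is at most
$Mk\int_0^\infty\log(1+y^2x^{-2\theta})\,dx=Cky^{1/\theta}$. Apply Markov's inequality.

\medskip
\emph{Case 2: $y<1$ and $d\ge2$.} Form a multigraph on the quiet observations. For $a=1,2$, sort
them by $\zeta_a$, and join consecutive ones by an edge of colour $a$ if their values of $\zeta_a$
differ by at most $2$. Each colour forms a forest, so every cycle uses both colours. Two parallel
edges count as a cycle.

Fix $L$ distinct indices and $L'$ coloured edges among them, with no cycle of a single colour.
Bound the joint density by $M^L$ and integrate each coordinate along its forest. The probability
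that all these indices are quiet and all these edges are present is at most
$(Mk/n)^L\{4/(\kappa k)\}^{L'}$.

Hence the expected number of cycles is at most $\sum_{L\ge2}(8M/\kappa)^L$. We fix $\kappa$ so that
this is at most $1/4$. Likewise, the expected number of directed simple paths, including single
vertices, is at most $Mk\sum_{L\ge1}(8M/\kappa)^{L-1}\le Ck$.

Suppose that there is no cycle, and let $i$ be quiet. Delete the edges of colour $2$ at $i$, and
let $\cT_i$ be the component of $i$ in what remains. Then $\cT_i$ is a union of components of the
colour $1$ forest. Because there is no cycle, $\cT_i$ contains no other point of the original
colour $2$ component of $i$. So $\cT_i\setminus\{i\}$ is a union of components of the colour $2$
forest.

Let $\Lambda_1$ be the set of integers at distance less than one from some $\zeta_{j1}$ with
$j\in\cT_i$. Define $\Lambda_2$ in the same way from the $\zeta_{j2}$ with
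$j\in\cT_i\setminus\{i\}$. The function
\[
f_i(\z)=\sum_{\nu\in\Lambda_1}\varphi(\zeta_1-\nu)-\sum_{\nu\in\Lambda_2}\varphi(\zeta_2-\nu)
\]
satisfies, at every quiet $j$,
\[
f_i(\z_j)=\I(j\in\cT_i)-\I(j\in\cT_i\setminus\{i\})=\I(j=i).
\]
Its coefficient vector has squared norm at most $4|\cT_i|$. Also $|f_i|\le1$, and the support of
$f_i$ has volume at most $C|\cT_i|/k$.

Condition on the set of quiet indices and on their covariates. The other observations are then
independent, with density at most $2M$ for large $n$. So the conditional mean of
$\sum_{j:\omega_j>1}f_i(\z_j)^2/\omega_j^2$ is at most $C|\cT_i|$, and the same is true of $J_i$.
The path count gives $\E\sum_i|\cT_i|\le Ck$, and (\ref{eq:noisy}) covers the observations that
are not quiet. Therefore
\[
\E\Big\{\I(\text{no cycle})\sum_iJ_i\Big\}\le Ck .
\]
Markov's inequality and $\log(1+y^2J_i)\le y^2J_i$ finish this case.

\medskip
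\emph{Case 3: $y<1$ and $d=1$.} Fix $i$, condition on $(u_i,z_i)$, and write $\zeta_j=\kappa kz_j$.
Choose $\nu$ with $\varphi(\zeta_i-\nu)\ge1/2$. Call $j\ne i$ a neighbour if $|\zeta_j-\nu|\le1$,
and let $\cQ$ be the set of quiet neighbours. For neighbours put $D_j=|\zeta_j-\zeta_i|\le2$ and
$e_j=\max(D_j,\omega_j)$. For all $j\ne i$ put
\[
F_j=\begin{cases}
10\max\{1,\min(1/D_j,D_j/\omega_j)\},& j\in\cQ,\\
1+\omega_j^{-2},& j\text{ a neighbour that is not quiet},\\
1,&\text{otherwise}.
\end{cases}
\]
We claim that
\begin{equation}\label{eq:prod}
\sqrt{J_i}\le C\max\Big\{\prod_{t\ne i}F_t,\ \ \max_{j\in\cQ}\ e_j^{-1}\prod_{t\ne i,j}F_t\Big\}.
\end{equation}

Let $\cQ_0=\{j\in\cQ:\omega_j\le D_j\}$, and suppose first that it is nonempty. Let $j_*$ minimize
$D_j$ over $\cQ_0$, and write $e_*=e_{j_*}=D_{j_*}$. Put
$Z=\{j\in\cQ_0\setminus\{j_*\}:\omega_j\le D_j^2\}$ and $\Pi=\prod_{j\in Z}(5/D_j)$. In
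(\ref{eq:J}), use the function
\[
f(\zeta)=\frac{\varphi(\zeta-\nu)}{\varphi(\zeta_i-\nu)}
\prod_{j\in Z\cup\{j_*\}}\frac{\zeta-\zeta_j}{\zeta_i-\zeta_j}.
\]
It equals one at $\zeta_i$, and vanishes on $Z\cup\{j_*\}$ and at all other observations that are
not neighbours. Its coefficients in (\ref{eq:dict}) have $\ell_1$ norm at most $10\Pi/e_*$, which
also bounds $|f|$. At a neighbour, $|f(\zeta_j)|\le2\Pi(1+D_j/e_*)$. Consequently
\[
\frac{|f(\zeta_j)|}{\omega_j}\le
\begin{cases}
2\Pi(1/e_j+1/e_*),& j\in\cQ\setminus\cQ_0,\\
4\Pi(D_j/\omega_j)/e_*,& j\in\cQ_0\setminus(Z\cup\{j_*\}).
\end{cases}
\]
The neighbours that are not quiet contribute to $\sqrt{J_i}$ at most $10\Pi/e_*$ times the product
of their factors $F_j$.

We have now bounded $\sqrt{J_i}$ by a sum of at most $2|\cQ|+2$ terms. Each contains one factor
$1/e_j$ with $j\in\cQ$. Every other $t\in\cQ$ enters that term through a factor $1$, $5/D_t$ or
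$D_t/\omega_t$, and in each case this factor is at most $F_t/2$. The resulting gain of
$2^{|\cQ|-1}$ absorbs the number of terms, which proves (\ref{eq:prod}).

If $\cQ_0$ is empty, take $f=\varphi(\cdot-\nu)/\varphi(\zeta_i-\nu)$. Its coefficient is at most
$2$, and $|f(\zeta_j)|/\omega_j\le2/e_j$ on $\cQ$. So (\ref{eq:prod}) follows in the same way.

Put $\chi=1+1/\theta$. The density bound gives
\[
\P(j\in\cQ,\ e_j\le x)\le Cx^{\chi}/n\quad(x>0),\qquad
\P(F_j>10x)\le Cx^{-1-2/\theta}/n\quad(x\ge1).
\]
For the second bound, note that $F_j>10x$ forces $D_j<1/x$ and $\omega_j<1/x^2$. Also
$\P(j\in\cQ)\le C/n$, and $\E\{\omega_j^{-2}\I(j\text{ is a neighbour},\ \omega_j>1)\}\le C/n$.
Since $1+2/\theta>\chi$, it follows that $\E F_j^\chi\le1+C/n$.

By independence, every product in (\ref{eq:prod}) has $\chi$th moment at most $C$, and
$\prod_{t\ne i,j}F_t$ is independent of observation $j$. Markov's inequality and a union bound over
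$j$ give
\[
\P(\sqrt{J_i}>x\mid u_i,z_i)\le Cx^{-\chi}.
\]
The event $\sqrt{J_i}>x$ also requires $\omega_i<1/x$, which has probability at most
$M(k/n)x^{-1/\theta}$. Hence $\P(J_i>x)\le C(k/n)x^{-1/2-1/\theta}$. With (\ref{eq:noisy}),
\[
\E\sum_i\log(1+y^2J_i)\le Cky^2+Ck\int_1^\infty\frac{y^2x^{-1/2-1/\theta}}{1+y^2x}\,dx
\le Ck\Psi(y).
\]
The last step splits the integral at $x=y^{-2}$. Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:3}]
There is a set $\mathcal V\subset\cS$ with $|\mathcal V|\ge2$, $\log|\mathcal V|\ge cs$, and
pairwise distances at least $c$. For $q\le p/8$ this is the sparse Varshamov--Gilbert bound (see
Raskutti, Wainwright and Yu, 2011). For larger $q$, pack the unit sphere of $\R^q$.

Let $V$ be uniform on $\mathcal V$. Let $g_\xi$ be the combination of the functions
(\ref{eq:dict}) with independent coefficients of density $\pi$. For small constants $\varepsilon$
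and $c_1$, put
\[
\beta^*=\varepsilon\rho_nV,\qquad\beta_0=-\gamma'\beta^*,\qquad
g_0=c_1\sigma_ng_\xi-h'\beta^* .
\]
Since $\sigma_nk^r\le C$ and $\rho_n\to0$, we have $g_0\in\cG_r(M)$ for large $n$. The data satisfy
\[
\Y/\sigma_n=S+c_1B\xi+\Omega\eta,\qquad S=\Delta\beta^*/\sigma_n .
\]

Condition on all $(u_i,\z_i)$. Given $V$, the entries of $S$ are independent, centered and
sub-Gaussian. So Lemma \ref{lem:channel} applies with $y=C\varepsilon\Psi^{-1}(s/k)$. Replacing $B$
by $c_1B$ multiplies each $J_i$ by at most $c_1^{-2}$. Since $V$ is independent of $X$,
\[
I(V;X,\Y)=I(V;\Y\mid X)\le I(V,X;\Y)=I(S;\Y).
\]
On the event of Lemma \ref{lem:J}, this is at most $Ck\Psi(y)$. By (\ref{eq:scale}), it is at most
$0.1\log|\mathcal V|$ for small $\varepsilon$.

Let $P_e$ be the conditional error probability of any rule for guessing $V$, and let $H_2$ be the
binary entropy. Fano's inequality gives
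\[
H_2(P_e)+P_e\log(|\mathcal V|-1)\ge0.9\log|\mathcal V| .
\]
If $P_e\le1/4$, the left side is at most $0.82\log|\mathcal V|$ for every $|\mathcal V|\ge2$. So
$P_e>1/4$ on an event of probability at least $1/2$. An estimate at distance less than
$c\varepsilon\rho_n/2$ from $\beta^*$ identifies $V$, and the theorem follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:1}]
If an estimator has error at most $C'\rho_n$, thresholding it at $C'\rho_n$ recovers the support
whenever the nonzero entries exceed $2C'\rho_n$ in absolute value. For the converse, repeat the
last proof with $\mathcal V$ equal to the set of coordinate vectors. Its elements have distinct
supports, and $\log p\asymp s$ for bounded $q$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:2}]
Take $\gamma=0$, and let $H$ have rows $\E(\x_i\mid u_i,\z_i)'$. The added functions make $QH=0$.
The remainder $\delta$ is Gaussian and independent of $(u,\z,\epsilon)$. Its covariance is a Schur
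complement of the matrix $(0.5^{|i-j|})$, so its eigenvalues lie in $[1/3,3]$.

Lemma \ref{lem:design} uses no further structure of $H$. The proof of Theorem \ref{thm:1} uses the
law of $(u,\z)$ only through the marginal of $u$, which is uniform. That proof therefore applies
with $\theta=1$ and $r=l=4$. Here $k\asymp n^{1/5}$ and $s\asymp\log p\lesssim k$, so
$\bar\rho_n\asymp n^{-9/10}\sqrt{\log p}$.
\end{proof}

\end{document}
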